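# Global Convergence and Self-Propelled Collapse in Hebbian/Anti-Hebbian Whitening Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hebbian/anti-Hebbian networks are a standard model of unsupervised learning with local rules. The whitening network of Pehlevan, Sengupta and Chklovskii is designed to output white coordinates for the top $k$ principal components of its input, but only its linear stability has been established. This paper studies its global dynamics in terms of the ratio $\gamma$ of lateral to feedforward learning rates and the input eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. If $\gamma>3\lambda_1$, every solution that remains defined converges, and almost every one finds the principal subspace. Solutions remain defined under any positive amount of neural noise, and under explicit conditions without noise. If $\gamma<\lambda_1-\lambda_k$ and the top eigenvalues are distinct, global convergence fails even when the desired equilibrium is linearly stable. The cause is an attracting cycle on which one principal component is propelled by its own inhibitory history and another is lost.

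## 1 Introduction

A learning rule is *local* if each synapse changes using only the activity of the two neurons it joins. Since Földiák [5], a common local design has paired Hebbian feedforward synapses with anti-Hebbian lateral ones. Pehlevan, Sengupta and Chklovskii [11] derived two such networks from min-max objectives. The *projection network* extracts the principal subspace. The *whitening network* also normalizes the output covariance to the identity.

For the whitening network, [11] gives an exact criterion for linear stability, and its correctness claim is conditional on convergence. Two questions remain. Does a finite ratio of learning rates guarantee global convergence? Is the linear criterion enough? The difficulty is that the lateral weights are Lagrange multipliers, which have no decay and never forget past errors.

Our starting point is an idea of Becker, Pandit, Rangan and Fletcher [1]. They decouple the training of a GAN into regions that do not interact through the discriminator's kernel. They then show that, if the discriminator forgets slowly, a lone generated point can travel indefinitely, pushed by the trace of its earlier positions. The lateral weights of the whitening network are exactly a kernel discriminator with no forgetting, and orthogonal subspaces are exactly isolated regions.

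**Main Contributions**

1. *Global convergence:* A new Lyapunov function gives convergence for $\gamma>3\lambda_1$ (Theorem 1). The condition involves neither the dimensions nor the condition number.

2. *Self-propelled collapse:* For $\gamma<\lambda_1-\lambda_k$ we construct a cycle of rank $k-1$. It is attracting wherever the linear criterion holds in this range (Theorem 2). The projection network has a similar cycle (Theorem 3).

3. *Role of the spectrum:* These results determine the worst-case critical ratio within a factor of three. The lower bound $\lambda_1-\lambda_k$ is exact when the top of the spectrum is flat (Proposition 4).

**Prior work.** The closest global results concern the projection network, whose lateral weights decay. Lipshutz and Lipshutz [9] prove almost-everywhere convergence at equal learning rates, and Centorrino, Bullo and Russo [2] treat fully separated time scales. Chou and Wang [3] obtain rates for a single Oja neuron. The lateral whitening rule with fixed feedforward weights is analyzed in [10]. Leen [7] studies local bifurcations of related networks. We know of no earlier global result for the coupled whitening dynamics at a finite ratio.

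General descent-ascent guarantees [8] assume uniform smoothness, which fails here near singular lateral weights. Adding a kinetic term or a duality gap to the payoff is a known way to build Lyapunov functions [12, 14]. The new ingredient is a substitute for the gap whose derivative obeys an exact, dimension-free identity. Our use of $WW^\top-M^2$ adapts [9, Lemma 2].

## 2 Whitening Network Model

**Inputs and outputs:** The input $x\in\mathbb R^n$ has second moment $A\succ0$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_j$. There are $k\le n$ neurons, with feedforward weights $W\in\mathbb R^{k\times n}$ and symmetric lateral weights $M\succ0$. The output is $y=M^{-1}(Wx+\sigma\xi)$, where $\xi$ is independent standard noise and $0\le\sigma<\lambda_k$. Its second moment is
$$C=M^{-1}(WAW^\top+\sigma^2I)M^{-1}.$$
Matrix norms and inner products are Frobenius.

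**Synaptic updates:** The averaged learning rules are
$$\dot W=M^{-1}WA-W,\qquad \dot M=\gamma\,(C-I).\tag{1}$$
For $\sigma=0$ this is the averaged form of [11, Algorithms 3 and 4], with $\gamma=1/(2\tau)$ in their notation. A solution is *complete* if it exists with $M\succ0$ for all $t\ge0$.

**Equilibria:** Every equilibrium has $C=I$. We call it *principal* if the row space of $W$ is spanned by $k$ orthonormal eigenvectors with eigenvalues $\lambda_1,\dots,\lambda_k$. For $\sigma=0$ and $\lambda_k>\lambda_{k+1}$, principal equilibria are linearly stable modulo rotations exactly when [11, Theorem 2]
$$\gamma>\gamma_{\rm loc}:=\frac{(\lambda_1-\lambda_k)^2}{\lambda_1+\lambda_k}.$$

**Kernel discriminator:** Let $\sigma=0$ and $y_j=\sqrt{\lambda_j}\,M^{-1}Wu_j$, so that $C=\sum_jy_jy_j^\top$. Put $D(y)=-y^\top My$ and $K(y,y')=(y^\top y')^2$. For any orthonormal basis $e_1,\dots,e_k$, the lateral rule reads
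$$\dot D(y)=\gamma\Big(\sum_{i=1}^kK(y,e_i)-\sum_{j=1}^nK(y,y_j)\Big).$$
This is the discriminator update of [1] in continuous time and without regularization. The $e_i$ are the true points and the $y_j$ are the generated points.

**Isolated points:** The kernel vanishes between orthogonal vectors. If $M$ is block diagonal and each $y_j$ lies in one block, the blocks evolve independently. Section 4 uses a planar block with two true points and one generated point.

## 3 Behavior Under Fast Lateral Plasticity

**Theorem 1.** *Let $\gamma>3\lambda_1$.*

*(a) Every complete solution of (1) converges to an equilibrium. Outside a Lebesgue-null set of initial conditions $(W_0,M_0)$, the limit is principal.*

*(b) The solution is complete in each of the following cases:*

- *(i) $\sigma>0$;*
- *(ii) the restriction of $W_0$ to some eigenspace of $A$ has rank $k$;*
- *(iii) $M_0\preceq\gamma I$ and $\gamma^{-1}M_0^2\prec W_0W_0^\top\preceq2\gamma I$.*

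Thus, with arbitrarily little noise, almost every initialization learns to whiten the principal subspace. The same holds without noise if $A$ has an eigenvalue of multiplicity at least $k$, as in a high-dimensional spiked covariance model. Case (iii) covers arbitrary $A$. For $\gamma>1$ it includes a neighborhood of the initializations with $M_0=I$ and orthonormal rows of $W_0$.

The proof rests on a bound for how much $M$ can move in response to $W$. A nonnegative function $\Gamma$ satisfies, in units where $\gamma=1$,
$$\dot\Gamma\le\lambda_1\|\dot W\|^2-\tfrac16\|\dot M\|^2$$
at every state, however ill-conditioned $M$ is.

**Boundary cases:** Some completeness condition is needed when $\sigma=0$. For example, $W_0=0$ gives $M(t)=M_0-\gamma tI$. We have not proved that incomplete solutions form a null set for every $A$ when $\sigma=0$.

## 4 Self-Propelled Cycles and Mode Collapse

The dynamics commute with the action $(W,M)\mapsto(OW,OMO^\top)$ of the orthogonal group $O(k)$. We call a periodic solution *attracting* if its $O(k)$-orbit attracts a neighborhood exponentially.

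**Theorem 2.** *Let $\sigma=0$, $k\ge2$, $\lambda_1>\dots>\lambda_k$ and $0<\gamma<\lambda_1-\lambda_k$.*

*(a) System (1) has a periodic solution with angular speed $\sqrt{\gamma/(2\lambda_1-\gamma)}$. On it, $Wu_j=0$ for all $j\ge k$, and $C$ has eigenvalues $2,1,\dots,1,0$.*

*(b) If $\gamma\ge\gamma_{\rm loc}$, this solution is attracting.*

*(c) If $\gamma<\gamma_{\rm loc}$, the solutions that converge to an equilibrium form a null set.*

On the cycle, $y_1$ rotates in a plane, moving away from the inhibition it has just deposited. The time average of $C$ is exactly $I$, so the lateral rule sees no net error over a period. One component therefore occupies two neurons, and the $k$-th component is excluded.

Since $\gamma_{\rm loc}<\lambda_1-\lambda_k$, every spectrum with $\lambda_1>\dots>\lambda_{k+1}$ has a range of ratios in which the cycle coexists with a stable principal equilibrium. The travelling solution of [1, Theorem 3] is constructed from a specially chosen initial discriminator. Here the motion attracts an open set, and an attractor of rank $k-1$ persists for small $\sigma>0$.

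The mechanism also survives lateral decay. The projection network replaces the second equation of (1) by $\dot M=\gamma(C-M)$.

**Theorem 3.** *For $\sigma=0$, $k=2$ and $0<\gamma<(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)$, the projection network has an attracting periodic solution on which $W$ has rank one.*

This bound strictly exceeds that network's linear stability threshold, $(\lambda_1-\lambda_2)^2/(\lambda_1^2+\lambda_2^2)$ [11, Theorem 1].

## 5 Role of the Spectrum

Take $\sigma=0$ and $k\ge2$. Let $\gamma_c(A)$ be the least $\gamma_0\ge0$ such that, for every $\gamma>\gamma_0$, almost every complete solution of (1) converges to a principal equilibrium. When the top $k$ eigenvalues are distinct, Theorems 1 and 2 give
$$\gamma_{\rm loc}<\lambda_1-\lambda_k\le\gamma_c(A)\le3\lambda_1 .$$
The worst case over $\lambda_1\le\Lambda$ therefore lies in $[\Lambda,3\Lambda]$. For an individual covariance, the bounds agree within a factor of six whenever $\lambda_k\le\lambda_1/2$.

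For nearly flat spectra, the linear criterion is too optimistic by an unbounded factor. With $k=2$ and $A=\mathrm{diag}(1.1,0.9,0.5)$, it accepts every $\gamma>0.02$, yet the cycle is attracting for $0.02\le\gamma<0.2$. For an exactly flat top, the obstruction disappears.

**Proposition 4.** *Let $\sigma=0$ and suppose $\lambda_1$ has multiplicity exactly $k$. For every $\gamma>0$, if $W_0$ is invertible on the top eigenspace, the solution is complete and converges to a principal equilibrium.*

## 6 Conclusion

A lateral learning rate proportional to the largest input variance suffices for global convergence of complete solutions, and is necessary in the worst case. Linear stability does not suffice, because a single moving component can meet the whitening constraint on average.

Three questions are left open: whether $\gamma_c(A)=\lambda_1-\lambda_k$ in general, whether noiseless solutions are almost always complete for every $A$, and how the results transfer to the sampled online algorithm.

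# Appendix

## A Review of Stability Results

We use the following standard facts.

**(F1)** For a smooth vector field, consider the equilibria whose Jacobian has an eigenvalue with positive real part. The initial conditions that converge to any of them form a null set. This follows from the center-stable manifold theorem [13, Theorem III.7] and a countable cover; compare [6]. The equilibria need not be isolated.

**(F2)** If a real-analytic function $L$ equals $L_\infty$ on a compact set, then near that set $|L-L_\infty|^\nu\le B\|\nabla L\|$ for some $\nu\in(0,1)$ and $B>0$ [4].

**(F3)** Suppose an $O(k)$-equivariant system has a rigidly rotating solution through a point with trivial stabilizer. That point gives an equilibrium on the quotient manifold. Its Jacobian is the Jacobian in the rotating frame, taken modulo the tangent space of the group orbit. If this quotient Jacobian is Hurwitz, the group orbit attracts a neighborhood exponentially.

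**(F4)** Let $\sum_ib_iz^i$ have positive coefficients. In degree two it is Hurwitz. In degree three it is Hurwitz if $b_2b_1>b_3b_0$. In degree four it is Hurwitz if $b_3b_2b_1>b_4b_1^2+b_3^2b_0$.

**(F5)** An extreme eigenvalue $m(t)$ of a smooth symmetric $M(t)$ is locally Lipschitz. For almost every $t$, $\dot m=v^\top\dot Mv$ for a corresponding unit eigenvector $v$.

**Normalization.** Dividing $(A,M,\sigma)$ by $\gamma$ and $W$ by $\sqrt\gamma$ preserves $C$ and reduces (1) to $\gamma=1$. We do so everywhere except Appendix E, and write $a=\lambda_1$.

## B The Lyapunov Function

Define
$$S=[\,WA^{1/2},\ \sigma I\,],\qquad Y=M^{-1}S,\qquad Z=YY^\top-I=\dot M .$$
The payoff
$$f=\tfrac12\|W\|^2-\tfrac12\operatorname{tr}M-\tfrac12\operatorname{tr}(M^{-1}SS^\top)$$
has $\nabla_Wf=-\dot W$ and $\nabla_Mf=Z/2$. Hence
$$\dot f=-\|\dot W\|^2+\tfrac12\|Z\|^2.\tag{2}$$
To control the positive term, let
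$$\Gamma=\max_{T=T^\top}\big\{\langle T,Z\rangle-\operatorname{tr}(TM^{-1}T)\big\}.$$
The maximizer solves $M^{-1}T+TM^{-1}=Z$, so $\Gamma$ is real-analytic on $\{M\succ0\}$. In an eigenbasis of $M$, with eigenvalues $m_i$,
$$\Gamma=\frac12\sum_{i,j}\frac{m_im_j}{m_i+m_j}Z_{ij}^2.\tag{3}$$

**Lemma 5.** *Along every solution, $\dot\Gamma\le\|\dot S\|^2-\frac16\|Z\|^2$.*

*Proof.* Let $T$ be the maximizer and $R=M^{-1}T$, so that $R+R^\top=Z$. Write $z_p=\operatorname{tr}Z^p$ and $r_p=\operatorname{tr}R^p$. Expanding the powers of $R+R^\top$ gives
$$z_2=2r_2+2\|R\|^2,\qquad z_3=2r_3+6\operatorname{tr}(R^2R^\top).$$
Consequently
$$\operatorname{tr}(R^\top ZR)=\operatorname{tr}(RZR^\top)=2\operatorname{tr}(R^2R^\top)=\tfrac13(z_3-2r_3).$$
Since $YY^\top=I+Z$, it follows that
$$\|RY\|^2=\tfrac12z_2+\tfrac13z_3-r_2-\tfrac23r_3.\tag{4}$$

Differentiating $\Gamma$ at the maximizer gives $\dot\Gamma=\langle T,\dot Z\rangle+\operatorname{tr}(R^\top ZR)$. From $M\dot Y=\dot S-ZY$,
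$$\langle T,\dot Z\rangle=2\operatorname{tr}\big(R^\top(\dot S-ZY)Y^\top\big)=2\langle RY,\dot S\rangle-z_2-z_3,$$
where we used that $Z(I+Z)$ is symmetric. Substituting
$$2\langle RY,\dot S\rangle=\|\dot S\|^2+\|RY\|^2-\|\dot S-RY\|^2$$
and (4) yields the identity
$$\dot\Gamma=\|\dot S\|^2-\|\dot S-RY\|^2-\Big(\frac{z_2}2+\frac{z_3}3\Big)-\Big(r_2+\frac43r_3\Big).$$

Because $Z\succeq-I$, we have $z_3\ge-z_2$, so the first bracket is at least $z_2/6$. The matrix $R$ is similar to $M^{-1/2}TM^{-1/2}$ and thus has real eigenvalues. An eigenvalue with real unit eigenvector $v$ equals $v^\top Rv=\frac12v^\top Zv\ge-\frac12$. Hence $r_3\ge-r_2/2$, and the second bracket is nonnegative. ∎

**Lemma 6.** *Let $a<1/3$, choose $\beta\in(3,1/a)$, and put $L=f+\beta\Gamma$. Then*
$$\dot L\le-(1-\beta a)\|\dot W\|^2-\frac{\beta-3}6\|\dot M\|^2,\tag{5}$$
$$L\ge\tfrac12\|W\|^2+\tfrac14\operatorname{tr}M-2\sqrt{ka}\,\|W\|-2k\sigma.\tag{6}$$

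*Proof.* Inequality (5) follows from (2), Lemma 5 and $\|\dot S\|^2\le a\|\dot W\|^2$.

For (6), let $c_i=C_{ii}$ in an eigenbasis of $M$. Keeping only the diagonal terms of (3),
$$L\ge\tfrac12\|W\|^2+\sum_im_i\big(\tfrac14-2c_i+\tfrac34c_i^2\big)\ge\tfrac12\|W\|^2+\sum_im_i\big(\tfrac14-2\sqrt{c_i}\big).$$
The last step uses $2t\le1+1+\frac34t^3$ for $t\ge0$, which follows from the AM–GM inequality. Finally, $m_i\sqrt{c_i}$ is the norm of row $i$ of $S$. These norms sum to at most $\sqrt k\|S\|\le\sqrt{ka}\,\|W\|+k\sigma$. ∎

## C Proof of Theorem 1

By Lemma 6, $W$ and $M$ are bounded on the interval of existence, and $\theta=(W,M)$ satisfies $\int\|\dot\theta\|^2dt<\infty$.

**A complete solution stays away from singular $M$.** Suppose $\lambda_{\min}(M(t_l))\to0$ along $t_l\to\infty$. Since $\int_{t_l}^{t_l+1}\|\dot\theta\|^2\to0$, we may move each $t_l$ by at most one so that also $\dot\theta(t_l)\to0$.

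At these times let $(m,v)$ be the least eigenpair of $M$, with $\|v\|=1$, and put $w=W^\top v$. Then
$$\dot W^\top v=(A-mI)\,w/m\to0 .$$
As $A\succ0$ and $m\to0$, this gives $w/m\to0$. On the other hand, $Z\to0$ gives
$$(w^\top Aw+\sigma^2)/m^2=v^\top Cv\to1.$$
Hence $\sigma^2/m^2\to1$, which is impossible when $m\to0$. The solution therefore remains in a compact subset of $\{M\succ0\}$.

**Convergence.** On this compact set $\|\nabla f\|\le\|\dot\theta\|$. Also $\|\nabla\Gamma\|=O(\|Z\|)$, because $\Gamma$ is a quadratic form in $Z$ with analytic coefficients. Thus $\|\nabla L\|=O(\|\dot\theta\|)$.

Let $L_\infty=\lim_tL$. If this value is reached in finite time, (5) makes the solution stationary. Otherwise apply (F2) on the $\omega$-limit set. Together with (5), it gives a constant $c>0$ such that, for large $t$,
$$-\frac d{dt}(L-L_\infty)^{1-\nu}\ge c\,\|\dot\theta\| .$$
The trajectory has finite length, so it converges to an equilibrium.

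**Non-principal equilibria are unstable.** At an equilibrium, $MW=WA$ and $M^2=WAW^\top+\sigma^2I$. So the row space of $W$ is $A$-invariant and $\ker W^\top$ is $M$-invariant. We claim that a non-principal equilibrium has eigenpairs $Mv=mv$ and $Au=\lambda u$ with $Wu=0$ and $\lambda>m$.

- If $W$ has rank $k$, then $M$ is similar to the restriction of $A$ to the row space. Some unused eigenvalue of $A$ exceeds a used one.
- If $W$ has rank below $k$, take an eigenvector $v\in\ker W^\top$, for which $m=\sigma$. Some unused eigenvalue is at least $\lambda_k>\sigma$.

Since $\frac d{dt}(Wu)=(\lambda M^{-1}-I)Wu$, the functional $v^\top\delta W\,u$ is a left eigenvector of the Jacobian with eigenvalue $\lambda/m-1>0$. Fact (F1) completes part (a).

**Completeness.** If $SS^\top\succeq\varepsilon^2I$ on $[0,t_*)$, then by (F5) the least eigenvalue of $M$ satisfies $\dot m\ge\varepsilon^2/m^2-1$. Therefore
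$$m(t)\ge\min\{m(0),\varepsilon\}\quad\text{on }[0,t_*).\tag{7}$$
Since the solution is bounded, it suffices to bound $SS^\top$ below on each finite interval.

*Case (i).* Take $\varepsilon=\sigma$.

*Case (ii).* Choose $U\in\mathbb R^{n\times k}$ with orthonormal columns, $AU=\lambda U$ and $W_0U$ invertible. Then $X=e^tWU$ solves $\dot X=\lambda M^{-1}X$, so $\|Xv\|$ is nondecreasing for every $v$. The least singular value of $WU$ is thus at least $e^{-t}$ times its initial value.

*Case (iii).* We may assume $\sigma=0$. For $E=WW^\top-M^2$, the normalized hypotheses give $M_0\preceq I$ and $0\prec E_0\preceq2I$. We have
$$\tfrac d{dt}(WW^\top)=CM+MC-2WW^\top,\qquad\tfrac d{dt}M^2=CM+MC-2M,$$
and so
$$\dot E=-2E+2(M-M^2).$$
As $M-M^2\preceq\frac14I$, the bound $E\preceq2I$ persists. The largest eigenvalue of $M$ then satisfies $\dot m\le a(2+m^2)/m^2-1$, which is negative for $m\ge1$. Hence $M\preceq I$ persists, so $M-M^2\succeq0$ and $WW^\top\succeq E\succeq e^{-2t}E_0$. ∎

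## D Proof of Theorem 2

Take $A$ diagonal and $Y=M^{-1}WA^{1/2}$, whose columns are the $y_j$. The dynamics are
$$\tfrac d{dt}(MY)=YA-MY,\qquad\dot M=YY^\top-I.\tag{8}$$
In particular, $\dot Y=M^{-1}Y(A+I-Y^\top Y)-Y$. The hypothesis becomes $\lambda_k<a-1$. Put
$$c=a-1,\quad s=2a-1,\quad\omega=s^{-1/2},\quad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad N=\frac12\begin{pmatrix}s&-\sqrt s\\-\sqrt s&s\end{pmatrix}.$$
The matrix $N$ has trace $s$ and determinant $d=cs/2>0$, so $N\succ0$.

### The cycle

Let $y=\sqrt2\,e_1$ in the plane $P=\operatorname{span}(e_1,e_2)$. Direct multiplication gives
$$(I+\omega J)Ny=ay,\qquad\omega(JN-NJ)=yy^\top-I_2.\tag{9}$$
Consider the state
$$M=\operatorname{diag}(N,\lambda_2,\dots,\lambda_{k-1}),\qquad y_1=y,\qquad y_j=e_{j+1}\ \ (2\le j<k),\qquad y_j=0\ \ (j\ge k).$$
Its blocks are isolated. The scalar blocks are at rest. By (9), rotating the planar block by $e^{\omega tJ}$ solves (8). Undoing the normalization proves (a).

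### Splitting the linearization

The vectors $y,Ny,e_3,\dots,e_k$ span $\mathbb R^k$, so the stabilizer is trivial and (F3) applies.

The state and its rotation are preserved by flipping the sign of any column $j\ge k$. They are also preserved by flipping column $j$ together with neuron $j+1$, for $2\le j<k$. These symmetries, and the independence of isolated blocks, split the Jacobian as follows. Indices $i,j$ of resting components range over $2,\dots,k-1$.

| Block | Variables | Dimension | Group directions |
|---|---|---|---|
| Planar | $Y_{P,1},\ M_{PP}$ | 5 | 1 |
| Unused column $l\ge k$ | $y_l$ | $k$ | 0 |
| Resting | $Y_{j+1,j},\ M_{j+1,j+1}$ | 2 | 0 |
| Resting pair | $Y_{i+1,j},\ Y_{j+1,i},\ M_{i+1,j+1}$ | 3 | 1 |
| Cross | $Y_{j+1,1},\ Y_{P,j},\ M_{P,j+1}$ | 5 | 2 |

Assume $\gamma_{\rm loc}\le1$. We show that every block is Hurwitz modulo its group directions. Note that $(b-b')^2/(b+b')$ is strictly increasing in $b$ and strictly decreasing in $b'$ for $b>b'>0$.

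**Planar block.** Work in the frame aligned with $y_1$, and put
$$r=\|y_1\|^2,\quad M_{PP}=\begin{pmatrix}m_1&\mu\\\mu&m_2\end{pmatrix},\quad g=\frac{\mu^2}{m_2},\quad\eta=\frac{a+1-r}{m_1-g},\quad\psi=2\eta g.$$
Since $\mu\ne0$ on the cycle, $(r,m_1,m_2,g)$ are local coordinates on the quotient. The frame turns at speed $-\eta\mu/m_2$, and (8) becomes
$$\dot r=2r(\eta-1),\quad\dot m_1=r-1-\psi,\quad\dot m_2=\psi-1,\quad m_2\dot g=\psi(m_1-m_2)-g(\psi-1).$$
The cycle has $r=2$, $m_1=m_2=s/2$, $g=1/2$ and $\eta=\psi=1$. An eigenvector with eigenvalue $z$ satisfies
$$z\,\delta r=4\delta\eta,\quad z\,\delta m_1=\delta r-\delta\psi,\quad z\,\delta m_2=\delta\psi,\quad sz\,\delta g=2(\delta m_1-\delta m_2)-\delta\psi,$$
$$\delta\psi=\delta\eta+2\delta g,\qquad c\,\delta\eta=\delta g-\delta r-\delta m_1.$$
For $z=0$ these equations force all perturbations to vanish. For $z\ne0$, the pair $(\delta\eta,\delta\psi)$ is nonzero, and elimination gives
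$$z(sz^2+2z+8)\,\delta\psi=(sz^3+16)\,\delta\eta,\qquad(sz^2+8z+8)\,\delta\eta=z(z+2)\,\delta\psi .$$
Hence $z$ is a root of
$$s(s-1)z^4+8sz^3+16(s+1)z^2+64z+32.$$
The coefficients are positive, and $b_3b_2b_1-b_4b_1^2-b_3^2b_0=2048\,s(s+6)>0$. Fact (F4) applies.

**Unused column.** In the rotating frame, the $P$-component of $M\delta y_l$ evolves by the matrix $\lambda_lN^{-1}-I-\omega J$. By (9) and its trace, $(I+\omega J)N$ has eigenvalues $a$ and $c$. The evolution matrix therefore has
$$\text{trace}=\frac{2\lambda_l}c-2<0,\qquad\text{determinant}=\frac{(a-\lambda_l)(c-\lambda_l)}d>0.$$
This is where $\lambda_k<a-1$ is used. The other eigenvalues are $\lambda_l/\lambda_j-1<0$.

**Resting block.** With $b=\lambda_j$, the equations are $b\,\delta\dot y=-2\delta y-\delta m$ and $\delta\dot m=2\delta y$. Their characteristic polynomial is proportional to $bz^2+2z+2$, which is Hurwitz.

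**Invariants for the remaining blocks.** Let $P_r=Y^\top M^rY$ and $H=A+I-P_0$. From (8),
$$\begin{aligned}
\dot P_0&=P_{-1}H+HP_{-1}-2P_0,\\
\dot P_1&=AP_0+P_0A+P_0-P_0^2-2P_1,\\
\dot P_2&=AP_1+P_1A-2P_2.
\end{aligned}\tag{10}$$
Every $P_r$ is $O(k)$-invariant and is diagonal on the cycle. Write $\pi_r$ for the perturbation of its relevant off-diagonal entry.

**Resting pair.** Let $b=\lambda_i$ and $b'=\lambda_j$. The functionals $\pi_0,\pi_1$ are independent, since only $\pi_1$ involves $\delta M$. The Cayley–Hamilton theorem for the $2\times2$ block gives $bb'\pi_{-1}=(b+b')\pi_0-\pi_1$. By (10),
$$\dot\pi_0=(b+b')\pi_{-1}-\Big(2+\frac1b+\frac1{b'}\Big)\pi_0,\qquad\dot\pi_1=(b+b'-1)\pi_0-2\pi_1 .$$
The characteristic polynomial is proportional to
$$bb'z^2+hz+h,\qquad h=b+b'-(b-b')^2.\tag{11}$$
Here $h>0$, because $\gamma_{\rm loc}\le1$ and both eigenvalues lie strictly between $\lambda_k$ and $\lambda_1$.

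**Cross block.** Let $b=\lambda_j$, and denote the perturbations of $Y_{j+1,1}$, $Y_{P,j}$ and $M_{P,j+1}$ by $\alpha$, $u$ and $v$. Then
$$\pi_0=y^\top u+\alpha,\qquad\pi_1=y^\top Nu+b\alpha+y^\top v,$$
$$\pi_2-s\pi_1+d\pi_0=(b^2-sb+d)\alpha+y^\top\big(N+(b-s)I\big)v.$$
As $y$ is not an eigenvector of $N$, these three functionals are independent. So $\pi_0,\pi_1,\pi_2$ are coordinates on the quotient block.

Put $p=a+b-2$. Using $y^\top N^{-1}y=2/c$, equation (10) gives
$$\dot\pi_0=(p+1)\pi_{-1}-\Big(2+\frac2c+\frac1b\Big)\pi_0,\qquad\dot\pi_1=p\pi_0-2\pi_1,\qquad\dot\pi_2=(p+2)\pi_1-2\pi_2.$$
Cayley–Hamilton for the $3\times3$ block closes the system:
$$db\,\pi_{-1}=\pi_2-(s+b)\pi_1+(d+sb)\pi_0 .$$
With $w=z+2$, the characteristic polynomial is proportional to
$$db\,w^3-p(d+sb)w^2+p(p+1)(s+b)w-p(p+1)(p+2).$$
Set $\Delta=a-b>0$ and $\kappa=4c+2-\Delta-\Delta^2$. In powers of $z$, the coefficients are
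$$b_3=db,\quad b_2=\tfrac s2\big[(2+\Delta)c-2\Delta(\Delta-1)\big],\quad b_1=(c+\Delta)\kappa,\quad b_0=\Delta\kappa,$$
and
$$b_2b_1-b_3b_0=\tfrac{s\kappa}2\big[2c^2+3\Delta c-2\Delta^2(\Delta-1)\big].$$

The assumption $\gamma_{\rm loc}\le1$ gives $\Delta^2\le a+b$, that is, $(\Delta+2)(\Delta-1)\le2c$. Thus $\kappa\ge2c>0$. If $\Delta\le1$, both square brackets are positive. If $\Delta>1$, substitute $\Delta-1\le2c/(\Delta+2)$. The first bracket is then positive because $(\Delta+2)^2>4\Delta$. The second is positive because
$$2c+3\Delta\ge\Delta^2+4\Delta-2>\frac{4\Delta^2}{\Delta+2}.$$
By (F4) this block is Hurwitz, and (F3) proves (b).

The resulting hyperbolic sink of the quotient persists for small $\sigma$. By local uniqueness it stays in the invariant set $\{Wu_l=0\text{ for }l\ge k\}$, which justifies the remark after the theorem.

**Part (c).** At a principal equilibrium we may take $Y=[\,I,\ 0\,]$ and $M=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Formula (11) applies to the pair $(\lambda_1,\lambda_k)$. If $\gamma_{\rm loc}>1$, then $h<0$ and there is a positive eigenvalue. Non-principal equilibria are unstable by the argument in Appendix C, which did not use $a<1/3$. Apply (F1). ∎

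## E Proof of Theorem 3

Dividing $(A,W,M)$ by $\lambda_1$, we may assume $\lambda_1=1$. The hypothesis becomes $\lambda_2<c:=(1-\gamma)/(1+\gamma)$. Put
$$\omega^2=\frac{\gamma(1-\gamma)}2,\qquad N=\frac1{1+\omega^2}\begin{pmatrix}1&-\omega\\-\omega&1-\gamma\end{pmatrix},\qquad y=\sqrt{\frac2{1+\gamma}}\,e_1 .$$
Then $N\succ0$, $(I+\omega J)Ny=y$ and $\omega(JN-NJ)=\gamma(yy^\top-N)$. Rotating $(y_1,M)=(y,N)$ by $e^{\omega tJ}$, with all other columns zero, gives a periodic solution.

For its planar stability, use the quotient coordinates $r=\|y_1\|^2$, $s=\operatorname{tr}M$, $d=\det M$ and $q=y_1^\top M^{-1}y_1$. We have $\dot y_1=(1-\gamma r)M^{-1}y_1-(1-\gamma)y_1$ and $M^{-2}=(sM^{-1}-I)/d$. Hence
$$\dot r=2(1-\gamma r)q-2(1-\gamma)r,\qquad\dot s=\gamma(r-s),\qquad\dot d=\gamma d(q-2),$$
$$\dot q=2(1-\gamma r)\frac{sq-r}d-2(1-\gamma)q-\gamma q(q-1).$$
The cycle has $r=s=2/(1+\gamma)$, $q=2$ and $d=cs/(2-\gamma)$. Let $\hat r,\hat s,\hat d$ be relative perturbations and let $\hat q=\delta q$. The linearization is
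$$\dot{\hat r}=(1-\gamma)\hat q-2(1+\gamma)\hat r,\qquad\dot{\hat s}=\gamma(\hat r-\hat s),\qquad\dot{\hat d}=\gamma\hat q,$$
$$\dot{\hat q}=(2-3\gamma)\hat q+(4-2\gamma)\big(2\hat s-\hat d-\hat r/c\big).$$
Its characteristic polynomial is
$$z^4+6\gamma z^3+\gamma(8+7\gamma)z^2+6\gamma^2(4-\gamma)z+4\gamma^2(2-\gamma)(1+\gamma).$$
Here $b_3b_2b_1-b_4b_1^2-b_3^2b_0=144\gamma^4(2+6\gamma-\gamma^2)>0$, so it is Hurwitz.

Each unused column evolves by $\lambda_lN^{-1}-I-\omega J$. Since $(I+\omega J)N$ has eigenvalues $1$ and $c$, this matrix has determinant $(1-\lambda_l)(c-\lambda_l)/d>0$. Its trace is $(2-\gamma)\lambda_l/c-2<0$. Apply (F3). ∎

## F Proof of Proposition 4

Let $W_1$ be the $k\times k$ restriction of $W$ to the top eigenspace. It solves $\dot W_1=(aM^{-1}-I)W_1$, so it stays invertible. Define
$$\mathcal H=\tfrac12\|W\|^2+\operatorname{tr}\Big(\frac{M^3}{3a}-\frac{M^2}2\Big)-a\log|\det W_1| .$$
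Using $\operatorname{tr}(M^2C)=\operatorname{tr}(WAW^\top)$, we obtain
$$\dot{\mathcal H}=-\operatorname{tr}\big(W(I-A/a)W^\top\big)-\frac1a\operatorname{tr}\big((M-aI)^2(M+aI)M^{-1}\big)\le0 .$$
An upper bound on $\mathcal H$ bounds $W$ and $M$, and bounds $|\det W_1|$ away from zero. By (7), the solution is complete and stays in a compact subset of $\{M\succ0\}$.

By LaSalle's principle, on the limit set $M=aI$ and $W$ vanishes off the top eigenspace. Invariance then forces $C=I$. So the solution approaches the principal equilibria, which form a single $O(k)$-orbit.

At that orbit, the quotient Jacobian consists of resting blocks, pair blocks (11) with $b=b'=a$, and unused eigenvalues $\lambda_l/a-1<0$. It is therefore Hurwitz. By (F3), the distance to the orbit decays exponentially, and so does the velocity. The solution converges to a single principal equilibrium. ∎
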